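\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hh}{\mathsf{h}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sharp inequalities for the lamplighter]{Sharp Faber--Krahn and Isoperimetric Inequalities for the Lamplighter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{wreath product, spectral profile, Nash inequality, F{\o}lner sets}

\begin{abstract}
We show that the $\ell^p$ Faber--Krahn profile of a wreath product of connected locally finite graphs is, wherever it is small, attained by product functions, up to a factor $1+o(1)$ in the eigenvalue and in the logarithm of the volume. This holds for all $1\le p<\infty$, with finite or infinite lamps, and gives explicit constants for several groups. For finite lamps over $\dZ^d$, we also prove that the standard F{\o}lner sets over large cubes are exact edge-isoperimetric minimizers, in every dimension.
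\end{abstract}

\maketitle

Put a lamp at every vertex of a graph $G$, the \emph{base}, and let the states of a lamp be the vertices of a second graph $H$. A lamplighter either crosses an edge of $G$, or moves the lamp at its position along an edge of $H$. The resulting graph is the \emph{wreath product} $H\wr G$.

Formally, fix $o\in H$ and call \emph{configuration} a map $\sigma:G\to H$ equal to $o$ outside a finite set. The vertices of $H\wr G$ are the pairs $(\sigma,x)$ with $x\in G$. A \emph{base edge} joins $(\sigma,x)$ to $(\sigma,y)$ when $x\sim y$. A \emph{lamp edge} joins $(\sigma,x)$ to $(\sigma',x)$ when $\sigma_x\sim\sigma'_x$ and $\sigma,\sigma'$ agree off $x$. If $G$ and $H$ are Cayley graphs, this is the usual Cayley graph of the wreath product of the two groups.

Abakumov et al.\ \cite{abakumov} showed that, for two-state lamps over a finite regular base of bounded degree, the logarithmic Sobolev constant is of order $|G|/\mathrm{gap}(G)$. They suggested that finer inequalities on the lamplighter graph, such as Nash inequalities, might also be derived from functional inequalities on the base, possibly with a new proof of Erschler's isoperimetric theorem as a by-product. They also raised the case of general lamps. The purpose of this note is to find how precise such a transfer can be. We work with the Faber--Krahn profile, which records the smallest Dirichlet eigenvalue of a set of given size. The log-Sobolev inequality gives one lower bound on this function, while Nash inequalities are equivalent to lower bounds on it.

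The order of magnitude of the profile of a wreath product of groups is known. Erschler \cite{erschler} treated $p=1$ (see also Gromov \cite{gromov}), and Saloff-Coste and Zheng \cite{scz} deduced the spectral case $p=2$ from her theorem. Extensions to other lamplighter-like groups are in \cite{cd}. These results lose constant factors both in the eigenvalue and in the logarithm of the volume. For the base $\dZ$ and a finite complete lamp graph, Stankov \cite{stankov} proved that the standard F{\o}lner sets over long intervals are exactly optimal.

We prove a lower bound in which both constant factors tend to $1$ as the eigenvalue tends to $0$, uniformly over all bases and all lamps, for each $p$. It matches the upper bound given by product functions. With infinite lamps the best product function may have to give different room to different lamps. This happens for the spectral profile of $(\dZ_2\wr\dZ^2)\wr\dZ$, where the test functions of \cite{scz} miss the right constant, and the answer comes from the optimal constant in Nash's inequality on $\dR$. For $p=1$, finite lamps and a base with a $d$-dimensional isoperimetric inequality, we obtain for large sets a bound with no error term at all. It extends the edge-boundary part of Stankov's theorem from $\dZ$ to every $\dZ^d$.

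Some of the ideas have antecedents. Removing configurations one by one is in the spirit of Erschler's proof, and cutting a function into layers is the method of \cite{bcls}. Variational problems similar to ours govern the range of a random walk on $\dZ^d$ \cite{dv} and the parabolic Anderson model with bounded potential \cite{bk}. The proofs below do not use the results of these papers.

Section 1 contains the definitions and the statements, Section 2 the proofs, and Section 3 the examples.

\section{Setting and results}

All graphs are simple, connected and locally finite, with at least two vertices. Fix $p\in[1,\infty)$. Functions on a graph have finite support, and norms refer to the counting measure. For a graph $X$ and a real $v\ge1$, set
$$
\cE_X(f)=\sum_{\{x,y\}\text{ edge of }X}|f(x)-f(y)|^p,
\qquad
\Lambda_X(v)=\inf_{0<|\supp f|\le v}\frac{\cE_X(f)}{\|f\|_p^p}.
$$
We call $\Lambda_X$ the \emph{profile} of $X$. For $p=2$ it is the spectral profile. For $p=1$, by the co-area formula, it is the infimum of $|\partial U|/|U|$ over $0<|U|\le v$, where $\partial U$ is the set of edges leaving $U$.

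Take $g:G\to\dR$ with support $D$, and functions $u_y:H\to\dR$ of norm $1$ for $y\in D$. The associated \emph{product function} is
$$
f(\sigma,x)=g(x)\prod_{y\in D}u_y(\sigma_y)\prod_{y\notin D}\mathbf 1_{\sigma_y=o}.
$$
Its norm is $\|g\|_p$, and its energy is $\cE_G(g)+\sum_{y\in D}\cE_H(u_y)|g(y)|^p$. Hence $\Lambda_{H\wr G}\le\Lambda^\times$, where
$$
\Lambda^\times(v)=\inf\frac{\cE_G(g)+\sum_{y\in D}\Lambda_H(k_y)|g(y)|^p}{\|g\|_p^p}.
$$
Here the infimum runs over $g\neq0$ and real numbers $k_y\ge1$, $y\in D=\supp g$, such that $|D|\prod_{y\in D}k_y\le v$. Our main result is the matching lower bound.

\begin{theorem}\label{th:product}
For every $\varepsilon>0$ there is $\lambda_0=\lambda_0(p,\varepsilon)>0$ such that, for all $G$, $H$ and $v$ with $\Lambda_{H\wr G}(v)<\lambda_0$,
$$
\frac{1}{1+\varepsilon}\,\Lambda^\times(v^{1+\varepsilon})\le\Lambda_{H\wr G}(v)\le\Lambda^\times(v).
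$$
\end{theorem}

No symmetry, degree bound or regularity of the profiles is assumed. With finite lamps, the relevant inequality on the base is the Faber--Krahn inequality, and $H$ enters only through its cardinality.

\begin{corollary}\label{cor:finite}
Let $|H|=q<\infty$ and $\varepsilon>0$. For every real $n\ge1$ we have $\Lambda_{H\wr G}(nq^n)\le\Lambda_G(n)$. Conversely, there is $\lambda_1=\lambda_1(p,\varepsilon,q)>0$ such that
$$
\Lambda_{H\wr G}(q^n)\ge\frac1{1+\varepsilon}\,\Lambda_G\big((1+\varepsilon)n\big)
$$
whenever the left-hand side is less than $\lambda_1$.
\end{corollary}

For larger lamps a different inequality on the base takes over. Given $\gamma>0$, put $s=p/(1+\gamma)$ and
$$
\cN_G(t)=\inf_{g\ne0}\frac{\cE_G(g)+t\|g\|_s^p}{\|g\|_p^p},\qquad t>0.
$$
When $p=2$ and $\gamma=1$, this is the best constant in the additive form of Nash's inequality, $\cN_G(t)\|g\|_2^2\le\cE_G(g)+t\|g\|_1^2$.

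\begin{theorem}\label{th:nash}
Assume that $\Lambda_H(k)\sim a(\log k)^{-\gamma}$ as $k\to\infty$, with $a,\gamma>0$. Then, for every base $G$,
$$
\Lambda_{H\wr G}(v)\sim\cN_G\big(\Lambda_H(v)\big)\qquad\text{as }v\to\infty .
$$
\end{theorem}

Our last result is exact. Suppose that $|H|=q<\infty$. A \emph{standard set} over a finite $D\subset G$ is a set of the form $\{(\sigma,x):x\in D,\ \sigma=\sigma^0\text{ off }D\}$, for some configuration $\sigma^0$. It has $|D|q^{|D|}$ elements and boundary ratio $|\partial D|/|D|$.

\begin{theorem}\label{th:exact}
Let $|H|=q<\infty$, $c>0$ and $d\ge1$. Assume that $|\partial D|\ge c|D|^{1-1/d}$ for all finite non-empty $D\subset G$. There is $n_0=n_0(q,c,d)$ such that, for every real $n\ge n_0$ and every $U\subset H\wr G$,
$$
0<|U|\le nq^n\quad\Longrightarrow\quad\frac{|\partial U|}{|U|}\ge c\,n^{-1/d}.
$$
Equality holds if and only if $U$ is a standard set over some $D$ with $|D|=n$ and $|\partial D|=cn^{1-1/d}$.
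\end{theorem}

\begin{remark}
One cannot take $\varepsilon=0$ in Theorem \ref{th:product}. Let $p=1$, $L\ge2$, and let $U\subset\dZ_2\wr\dZ$ be the union of the standard sets over $[1,L]$ and $[2,L+1]$, with $\sigma^0\equiv0$. It has $v=(3L+1)2^{L-1}$ elements and boundary ratio $2/(L+\frac13)$. In the definition of $\Lambda^\times(v)$, at most $L$ sites have $k_y\ge2$, and $\Lambda_H(k_y)=1$ at the others. By the co-area formula, $\Lambda^\times(v)\ge\inf_{j\ge1}(2+(j-L)_+)/j=2/L$.
\end{remark}

\section{Proofs}

We shall use two elementary facts. The first is
\begin{equation}\label{eq:trivial}
\Lambda_X(k)\ge k^{-p}\qquad\text{for }1\le k<|X|.
\end{equation}
Indeed, if $|\supp f|\le k$, a path of at most $k$ steps joins a maximum of $|f|$ to a zero of $f$. So $\cE_X(f)\ge k^{1-p}\|f\|_\infty^p\ge k^{-p}\|f\|_p^p$.

The second concerns a product of sets $\prod_iX_i$. An \emph{$i$-line} is obtained by fixing all coordinates except the $i$-th. For a finitely supported weight $w\ge0$ of total mass $W$, put $\hh(w)=\sum_\sigma w_\sigma\log(W/w_\sigma)\ge0$, zero weights contributing $0$. Then
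\begin{equation}\label{eq:han}
\hh(w)\ge\sum_i\ \sum_{i\text{-lines }L}\hh(w|_L).
\end{equation}
This is Han's inequality \cite{han}. To see it, expand the Shannon entropy of $w/W$ by the chain rule, and then condition each coordinate on all the others. Any coordinate can be put first in the chain rule, so equality forces each coordinate to be independent of the others.

\subsection{Proof of Theorem \ref{th:product}}
We prove a slightly stronger statement, which also controls each lamp separately.

\begin{theorem}\label{th:main}
For every $\varepsilon>0$ there are $\lambda_0,M>0$, depending only on $p$ and $\varepsilon$, with the following property. Let $0<\lambda\le\lambda_0$, and let $f\neq0$ be a function on $H\wr G$ with $|\supp f|\le v$ and $\cE_{H\wr G}(f)\le\lambda\|f\|_p^p$. Then there are $g\ne0$ on $G$, with support $D$, and numbers $k_y\ge1$, $y\in D$, such that
\begin{enumerate}
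\item[(i)] $|D|\prod_{y\in D}k_y\le v^{1+\varepsilon}$;
\item[(ii)] $\cE_G(g)+\sum_{y\in D}\Lambda_H(k_y)|g(y)|^p\le(1+\varepsilon)\lambda\|g\|_p^p$;
\item[(iii)] $\Lambda_H(k_y)\le M\lambda$ for all $y\in D$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:product} and Corollary \ref{cor:finite}]
The theorem follows from (i) and (ii) by letting $\lambda$ decrease to $\Lambda_{H\wr G}(v)$. For the first bound of the corollary, take $k_y=q$ in $\Lambda^\times$ and note that $\Lambda_H(q)=0$. For the second, take $v=q^n$ and $\lambda_1=\min(\lambda_0,q^{-p}/M)$. If $\lambda<\lambda_1$, then (iii) and \eqref{eq:trivial} give $k_y\ge q$. Thus $|D|\le(1+\varepsilon)n$ by (i), and (ii) concludes.
\end{proof}

The proof of Theorem \ref{th:main} rests on four lemmas. The first one assigns to each configuration a list of ranks, which will become the sizes $k_y$.

\begin{lemma}\label{lem:rank}
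Let $\Omega\subset\prod_iX_i$ be finite and non-empty. There are maps $r_i:\Omega\to\{1,2,\dots\}$ such that $r_i$ is injective on each $i$-line and $\prod_ir_i(\sigma)\le|\Omega|$ for all $\sigma\in\Omega$.
\end{lemma}

\begin{proof}
Let $L_i(\sigma)$ be the $i$-line through $\sigma$. For $w=\mathbf 1_\Omega$, inequality \eqref{eq:han} reads
\begin{equation}\label{eq:hanset}
\log|\Omega|\ge\frac1{|\Omega|}\sum_{\sigma\in\Omega}\sum_i\log|L_i(\sigma)\cap\Omega| .
\end{equation}
Hence some $\sigma\in\Omega$ satisfies $\prod_i|L_i(\sigma)\cap\Omega|\le|\Omega|$. Set $r_i(\sigma)=|L_i(\sigma)\cap\Omega|$, remove $\sigma$, and repeat with the remaining set. The successive values of $r_i$ on a given $i$-line are strictly decreasing.
\end{proof}

The second lemma turns the Faber--Krahn inequality of $H$ into an inequality of Hardy type, with constant close to $1$.

\begin{lemma}\label{lem:hardy}
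Let $\eta,b>0$ and $K\ge2$, and set $V(n)=\min(b,\Lambda_H(Kn))$. For every $u\ge0$ on $H$ and every injective map $r:\supp u\to\{1,2,\dots\}$,
$$
\sum_{z\in\supp u}V(r(z))\,u(z)^p\le(1+\eta)\cE_H(u)+\frac{C_{p,\eta}\,b}{\log K}\,\|u\|_p^p .
$$
\end{lemma}

\begin{proof}
For $t>0$ let $u^*(t)$ be the $\lceil t\rceil$-th largest value of $u$, and $0$ if $t>|\supp u|$. Since $V$ is non-increasing, the left-hand side is at most $\sum_{n\ge1}V(n)u^*(n)^p$.

For $\xi\in(0,1)$ and $j\ge-1$, put $t_j=K^{j+\xi}$ and $a_j=u^*(t_j)$. In particular $a_{-1}=\max u$. We have
$$
\int_0^1\sum_{j\ge0}t_ja_j^p\,d\xi=\frac1{\log K}\int_1^\infty u^*(t)^p\,dt\le\frac{\|u\|_p^p}{\log K}.
$$
Fix $\xi$ such that $\sum_{j\ge0}t_ja_j^p\le\|u\|_p^p/\log K$.

The layers $u_j=\min(u,a_{j-1})-\min(u,a_j)$, $j\ge0$, are non-decreasing functions of $u$ and add up to $u$. Therefore $\sum_j\cE_H(u_j)\le\cE_H(u)$. Also $|\supp u_j|\le t_j$. For an integer $n\in[t_{j-1},t_j)$ we have $a_j\le u^*(n)\le a_{j-1}$ and $V(n)\le\Lambda_H(t_j)$. Summing over these integers,
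$$
\sum_nV(n)(u^*(n)-a_j)^p\le\Lambda_H(t_j)\|u_j\|_p^p\le\cE_H(u_j),
\qquad
\sum_nV(n)a_j^p\le b\,t_ja_j^p .
$$
It remains to use $(x+y)^p\le(1+\eta)x^p+C_{p,\eta}y^p$ and to sum over $j$.
\end{proof}

Small lamps will be grouped into blocks. The next lemma is a form of Sekanina's enumeration of a tree \cite{sekanina}.

\begin{lemma}\label{lem:blocks}
The vertices of a finite connected graph with at least $m$ vertices can be partitioned into blocks $B$ with $m\le|B|<2m$ in the following way. Each block is contained in a walk of at most $4m$ steps, and these walks together use each edge at most twice.
\end{lemma}

\begin{proof}
Consider the depth-first tour of a spanning tree rooted at $x_0$. It crosses each edge once in each direction, and the depth at time $t$ has the parity of $t$. So each edge of the tree is crossed at exactly one step of the form $2j-1\to2j$. Let $x_j$ be the endpoint of that edge farther from the root. Then $x_0,x_1,\dots$ enumerates the vertices, and $x_j$ is visited at time $2j-1$ or $2j$. Cut this list into consecutive blocks of the required sizes, and take the corresponding pieces of the tour.
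\end{proof}

\begin{lemma}\label{lem:cut}
Let $g\ge0$, let $R$ be a finite non-empty set, and let $\eta>0$. Put $\delta=\sum_{x\notin R}g(x)^p$. There is $\tau\ge0$ such that $g'=(g-\tau)_+$ satisfies
$$
|\supp g'\setminus R|\le\eta|R|,\qquad\|g-g'\|_p^p\le(1+1/\eta)\,\delta .
$$
\end{lemma}

\begin{proof}
Take $\tau^p=\delta/(\eta|R|)$. The first bound is Markov's inequality (and is clear if $\delta=0$). For the second, $\|\min(g,\tau)\|_p^p\le|R|\tau^p+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We may assume that $f\ge0$ and $\|f\|_p=1$. Write $g_\sigma=f(\sigma,\cdot)$ and $\Omega=\{\sigma:g_\sigma\ne0\}$, so that $|\Omega|\le v$. The base edges contribute $\sum_\sigma\cE_G(g_\sigma)$ to the energy of $f$.

Fix $\eta\in(0,1/2)$ and set $M=4\eta^{-p-1}$. Choose $K\ge2$ and an integer $m$ with
$$
C_{p,\eta}M/\log K\le\eta,\qquad 2^{p-\eta m/2}\le\eta/M,
$$
and set $Q=K^{1+1/\eta}$. We take $K$ and $m$ so large that $3\log_2x\le x^\eta$ whenever $x\ge\min(Q,2^m)^{1/2}$. Finally, $\lambda_0$ will be small in terms of these constants.

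If $|H|\le Q$ and $|G|<m$, then $|H\wr G|\le mQ^m$. For $\lambda_0<(mQ^m)^{-p}$, inequality \eqref{eq:trivial} forces $f$ to have full support, and we take $g\equiv1$ and $k_y=|H|$.

In the remaining cases we construct, for each $\sigma\in\Omega$, a finite set $R_\sigma\subset G$ and numbers $k_y(\sigma)\ge2$, $y\in R_\sigma$, such that
\begin{equation}\label{eq:sizes}
\Lambda_H(k_y(\sigma))\le M\lambda,\qquad
\min(Q,2^m)\le\prod_{y\in R_\sigma}k_y(\sigma)\le v^{1+\eta}\quad\text{if }R_\sigma\ne\emptyset,
\end{equation}
and
\begin{equation}\label{eq:soft}
\sum_{\sigma\in\Omega}\Big[\cE_G(g_\sigma)+\sum_{y\in R_\sigma}\Lambda_H(k_y(\sigma))g_\sigma(y)^p+M\lambda\sum_{y\notin R_\sigma}g_\sigma(y)^p\Big]\le(1+2\eta)\lambda .
\end{equation}

\smallskip\noindent
\emph{Large lamps: $Q<|H|\le\infty$.} Apply Lemma \ref{lem:rank} to $\Omega$, with one coordinate for each site. Set
$$
k_y(\sigma)=Kr_y(\sigma),\qquad R_\sigma=\{y:\Lambda_H(k_y(\sigma))<M\lambda\}.
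$$
Each $y$-line is a copy of $H$. Apply Lemma \ref{lem:hardy}, with $b=M\lambda$, to the restriction of $f(\cdot,y)$ to this line. When we sum over all $y$ and all $y$-lines, each lamp edge is counted once. Adding the base edges gives \eqref{eq:soft}.

Take $\lambda_0\le Q^{-p}/M$. If $y\in R_\sigma$, then $k_y(\sigma)>Q$ by \eqref{eq:trivial}. This means that $r_y(\sigma)>K^{1/\eta}$, and so $k_y(\sigma)\le r_y(\sigma)^{1+\eta}$. Hence $R_\sigma$ is finite and \eqref{eq:sizes} holds.

\smallskip\noindent
\emph{Small lamps: $|H|=q\le Q$ and $|G|\ge m$.} Choose a finite connected subgraph of $G$ with at least $m$ vertices that contains the supports of all the $g_\sigma$. Partition it by Lemma \ref{lem:blocks}. Write $f_x=f(\cdot,x)$, let $E_y$ denote averaging over $\sigma_y$, and let $E_B=\prod_{y\in B}E_y$. These operators are contractions of $\ell^p$. So, for $x\in B$,
$$
\|f_x-E_Bf_x\|_p\le\sum_{y\in B}\|f_x-E_yf_x\|_p\le\sum_{y\in B}\big(2\|f_x-f_y\|_p+\|f_y-E_yf_y\|_p\big).
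$$
Bound $\|f_x-f_y\|_p$ by the sum of the increments along the walk containing $B$. Since $H$ is connected, $\|f_y-E_yf_y\|_p^p$ is at most a constant times the energy of the lamp edges at $y$. We obtain
\begin{equation}\label{eq:poincare}
\sum_B\sum_{x\in B}\|f_x-E_Bf_x\|_p^p\le C\lambda,\qquad C=C(p,Q,m).
\end{equation}

Now apply Lemma \ref{lem:rank} with one coordinate for each block, and one for each remaining site. Let $R_\sigma$ be the union of the blocks $B$ with $r_B(\sigma)>q^{|B|/(1+\eta)}$, and set $k_y(\sigma)=q$. Then \eqref{eq:sizes} holds, as $\Lambda_H(q)=0$.

A $B$-line has $q^{|B|}$ points. By injectivity of $r_B$, the $\sigma\in\Omega$ with $B\not\subset R_\sigma$ fill at most a fraction $2^{-\eta m/2}$ of it. The function $E_Bf_x$ is constant on each $B$-line. Therefore \eqref{eq:poincare} gives
$$
\sum_{\sigma\in\Omega}\sum_{x\notin R_\sigma}f(\sigma,x)^p\le2^{p-1}\big(2^{-\eta m/2}+C\lambda\big)\le\eta/M
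$$
if $\lambda_0$ is small. This proves \eqref{eq:soft}.

\smallskip\noindent
\emph{Conclusion.} Since $\sum_\sigma\|g_\sigma\|_p^p=1$, the bracket in \eqref{eq:soft} is at most $(1+2\eta)\lambda\|g_\sigma\|_p^p$ for some $\sigma\in\Omega$. Fix this $\sigma$, drop it from $R_\sigma$ and $k_y(\sigma)$, and let $g_0=g_\sigma/\|g_\sigma\|_p$. Then $\sum_{y\notin R}g_0(y)^p\le2/M<1$, so $R\neq\emptyset$. Lemma \ref{lem:cut} provides $g=(g_0-\tau)_+$ with $\|g-g_0\|_p\le\eta$, whose support $D$ satisfies $|D\setminus R|\le\eta|R|$.

On $D\setminus R$ define $k_y=\min_{x\in R}k_x$. Then (iii) holds. Since $g\le g_0$ and $\cE_G(g)\le\cE_G(g_0)$,
$$
\cE_G(g)+\sum_{y\in D}\Lambda_H(k_y)g(y)^p\le(1+2\eta)\lambda\le\frac{1+2\eta}{(1-\eta)^p}\,\lambda\|g\|_p^p .
$$
Moreover,
$$
2^{|D|}\le\prod_{y\in D}k_y\le\Big(\prod_{y\in R}k_y\Big)^{1+\eta}\le v^{(1+\eta)^2}.
$$
By \eqref{eq:sizes} we have $v^2\ge\min(Q,2^m)$, whence $|D|\le3\log_2v\le v^\eta$. Taking $\eta$ small in terms of $p$ and $\varepsilon$ yields (i) and (ii).
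\end{proof}

\subsection{Proof of Theorem \ref{th:nash}}
Put $N=\log v$ and $t=aN^{-\gamma}$. The function $\cN_G$ is positive and non-decreasing, and $\cN_G(\theta t)\ge\theta\cN_G(t)$ for $0<\theta\le1$. It is therefore enough to prove that $\Lambda_{H\wr G}(v)\sim\cN_G(t)$.

As $t\to0$, $\cN_G(t)$ tends to $\lambda_*=\inf_n\Lambda_G(n)$. Discarding the lamp edges gives $\Lambda_{H\wr G}\ge\lambda_*$. Fixing $g$ and letting all the $k_y$ tend to infinity shows that $\Lambda^\times(v)\to\lambda_*$. This settles the case $\lambda_*>0$. Assume now that $\lambda_*=0$, and fix $\varepsilon\in(0,1/2)$.

For the lower bound, apply Theorem \ref{th:main} with $\lambda=(1+\varepsilon)\Lambda_{H\wr G}(v)$, which is positive and tends to $0$. By (iii) and \eqref{eq:trivial}, the numbers $n_y=\log k_y$ tend to infinity uniformly. By (i), their sum is at most $(1+\varepsilon)N$. H\"older's inequality gives
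$$
\sum_{y\in D}|g(y)|^pn_y^{-\gamma}\ge\|g\|_s^p\Big(\sum_{y\in D}n_y\Big)^{-\gamma}.
$$
So (ii) implies $(1+\varepsilon)\lambda\ge(1-o(1))(1+\varepsilon)^{-\gamma}\cN_G(t)$.

For the upper bound, choose $g_0\ge0$ with $\|g_0\|_p=1$ and
$$
\cE_G(g_0)+t\|g_0\|_s^p\le(1+\varepsilon)\cN_G(t).
$$
In particular $\|g_0\|_s^p=o(N^\gamma)$. Define $\tau$ by $\tau^{p-s}\|g_0\|_s^s=\varepsilon^p$, and let $g=(g_0-\tau)_+$ have support $D$. Then $\|g-g_0\|_p\le\varepsilon$ and
$$
|D|\le\tau^{-s}\|g_0\|_s^s=(\|g_0\|_s/\varepsilon)^{p/\gamma}=o(N).
$$
For $y\in D$ set
$$
\log k_y=(1-2\varepsilon)N\frac{g(y)^s}{\|g\|_s^s}+\frac{\varepsilon N}{|D|}.
$$
These numbers tend to infinity uniformly, and $|D|\prod_yk_y\le v$ for large $v$. Since $p-s\gamma=s$,
$$
\sum_{y\in D}\Lambda_H(k_y)g(y)^p\le(1+o(1))(1-2\varepsilon)^{-\gamma}\,t\|g\|_s^p .
$$
Thus $\Lambda^\times(v)\le(1+O(\varepsilon)+o(1))\cN_G(t)$. Letting $\varepsilon\to0$ in the two bounds ends the proof. \qed

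\subsection{Proof of Theorem \ref{th:exact}}
Put $\kappa=\log q$. We shall apply \eqref{eq:han} to a weight that measures the size of the fibre of $U$ over each configuration. The next lemma deals with one line. Its error term is quadratic, and it involves only the fibres that cut the block. There are few such blocks when the boundary is small.

\begin{lemma}\label{lem:line}
Let $T>1$, and let $B$ be a finite set with $\kappa|B|\ge T$. For $\sigma\in H^B$, let $A_\sigma\subset B$ and $w_\sigma\in[0,T]$ be given, with $w_\sigma>0$ if $A_\sigma\ne\emptyset$. Assume that, for each $y\in B$, the condition $y\in A_\sigma$ does not depend on $\sigma_y$. Set $Y=\{\sigma:A_\sigma\ne\emptyset,\ A_\sigma\neq B\}$. Then
$$
\hh(w)\ge\kappa\sum_{\sigma:A_\sigma\ne\emptyset}|A_\sigma|(1+\log w_\sigma)-C|B|\sum_{\sigma\in Y}(w_\sigma-1)^2,
$$
where $C$ depends only on $q$ and $T$.
\end{lemma}

\begin{proof}
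We use the non-negative functions $\varphi(x)=x\log x-x+1$ and $\psi(x)=x-1-\log x$. Both vanish at $1$ together with their first derivative. Moreover $\varphi''(x)=1/x$, $\psi''(x)=1/x^2$, and $\varphi(x)\le(x-1)^2$.

Let $Z=\{\sigma:A_\sigma=B\}$, and let $z$ be the mean of $w$ on $Z$ (take $z=1$ if $Z$ is empty). Replace $w$ by $z$ on $Z$. The left-hand side of the desired inequality increases by $z\sum_Z\varphi(w_\sigma/z)$, and the right-hand side by $\kappa|B|\sum_Z\psi(w_\sigma/z)$. The second increase is at least the first, because $z\varphi''\le\kappa|B|\psi''$ on $(0,T/z]$. So we may assume that $w=z$ on $Z$.

Apply \eqref{eq:han} with one coordinate for each $y\in B$, and keep only the $y$-lines $J$ on which $y\in A_\sigma$. Such a line consists of $q$ points of $Y\cup Z$, and each $\sigma$ lies on $|A_\sigma|$ of them. If $\bar w$ is the mean of $w$ on $J$, then $\hh(w|_J)=\kappa\sum_Jw_\sigma-\sum_Jw_\sigma\log(w_\sigma/\bar w)$. Since $w=1+\log w+\psi(w)$, it suffices to prove that
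\begin{equation}\label{eq:site}
\sum_{\sigma\in J}w_\sigma\log\frac{w_\sigma}{\bar w}\le\kappa q\theta\,\psi(z)+C\sum_{\sigma\in J\cap Y}(w_\sigma-1)^2,
\qquad\theta=\frac{|J\cap Z|}q .
\end{equation}

If $\theta=1$, the left-hand side vanishes. In general it is at most $\sum_J(w_\sigma\log(w_\sigma/\alpha)-w_\sigma+\alpha)$, for every $\alpha>0$. With $\alpha=1-\theta+\theta z$, this sum equals
\begin{equation}\label{eq:expand}
qF(z)+\sum_{\sigma\in J\cap Y}\big[\varphi(w_\sigma)-(w_\sigma-1)\log\alpha\big],
\qquad F(z)=\theta z\log z-\alpha\log\alpha .
\end{equation}
If $\theta=0$, then $\alpha=1$ and \eqref{eq:site} follows.

Suppose that $1/q\le\theta\le1-1/q$. We have $F(1)=0$ and
$$
F'(z)=\theta\chi(\psi'(z)),\qquad\text{where }\chi(\zeta)=-\log(1-(1-\theta)\zeta).
$$
The function $\chi$ is strictly convex on $(-\infty,1]$, with $\chi(0)=0$ and $\chi(1)=\log(1/\theta)\le\kappa$. Hence there is $\kappa'=\kappa'(q,T)<\kappa$ such that $\chi(\zeta)/\zeta\le\kappa'$ for all non-zero $\zeta\le1-1/T$. As $\psi'\le1-1/T$ on $(0,T]$, integrating from $1$ to $z$, in either direction, gives $F(z)\le\kappa'\theta\psi(z)$.

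Finally, $\alpha\ge1/q$, so $(\log\alpha)^2\le q^2(z-1)^2\le2q^2T^2\psi(z)$. By Young's inequality,
$$
|(w_\sigma-1)\log\alpha|\le(\kappa-\kappa')\theta\psi(z)+C(q,T)(w_\sigma-1)^2 .
$$
Inserting these bounds in \eqref{eq:expand} proves \eqref{eq:site}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Set $\beta=cn^{-1/d}$, $T=e^{2d}$ and $m=\lceil T/\kappa\rceil$. Let $D_\sigma=\{x:(\sigma,x)\in U\}$ and $\Omega=\{\sigma:D_\sigma\ne\emptyset\}$, and define
$$
\rho_\sigma=|D_\sigma|/n,\qquad w_\sigma=\min(\rho_\sigma,T),\qquad b_\sigma=|\partial D_\sigma| .
$$
Sums over $\sigma$ run over $\Omega$. If $\ell$ is the number of lamp edges in $\partial U$, then $|\partial U|=\sum_\sigma b_\sigma+\ell$. By assumption, $b_\sigma\ge\beta|D_\sigma|\rho_\sigma^{-1/d}$.

We first bound $\hh(w)$ from below. The assumption forces $G$ to be infinite. So we can apply Lemma \ref{lem:blocks} to a finite connected subgraph that has at least $m$ vertices and contains all the $D_\sigma$. Consider a block $B$ and a $B$-line $L$, and put $A_\sigma=D_\sigma\cap B$ for $\sigma\in L$.

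If no lamp edge inside $L\times B$ belongs to $\partial U$, then Lemma \ref{lem:line} applies to $w|_L$, because $H$ is connected. There are at most $\ell$ other pairs $(B,L)$. For those we use $\hh(w|_L)\ge0$, and the fact that the main term in Lemma \ref{lem:line} is at most $2m\kappa q^{2m}(1+\log T)$. If $A_\sigma$ is neither $\emptyset$ nor $B$, the walk containing $B$ crosses $\partial D_\sigma$. For a given $\sigma$, this happens for at most $2b_\sigma$ blocks. Thus \eqref{eq:han}, applied to the blocks, gives
\begin{equation}\label{eq:hlow}
\hh(w)\ge\kappa n\sum_\sigma\rho_\sigma(1+\log w_\sigma)-C_1\Delta,
\qquad\Delta=\sum_\sigma b_\sigma(w_\sigma-1)^2+\ell,
\end{equation}
with $C_1=C_1(q,d)$.

In the other direction, let $W=\sum_\sigma w_\sigma$. Since $|U|=\sum_\sigma|D_\sigma|$, Jensen's inequality gives $W\log|U|\ge\hh(w)+\sum_\sigma w_\sigma\log|D_\sigma|$. As $|U|\le nq^n$, we get
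\begin{equation}\label{eq:hup}
\hh(w)\le\sum_\sigma w_\sigma(\kappa n-\log\rho_\sigma).
\end{equation}
If $\kappa n\ge\log T$, then $\kappa n(\rho_\sigma-w_\sigma)+w_\sigma\log\rho_\sigma\ge\rho_\sigma\log w_\sigma$. So \eqref{eq:hlow} and \eqref{eq:hup} yield $(\kappa n+1)\sum_\sigma\rho_\sigma\log w_\sigma\le C_1\Delta$. Since $\Delta\geq0$, it follows that, with $C_2=C_1/\kappa$,
$$
\frac1d\sum_\sigma|D_\sigma|\log w_\sigma-C_2\Delta\le0 .
$$
Adding this non-positive quantity to $|\partial U|/\beta-|U|$, we find
\begin{equation}\label{eq:final}
\frac{|\partial U|}\beta-|U|\ge\Big(\frac1\beta-C_2\Big)\ell+\sum_\sigma S_\sigma,
\end{equation}
where
$$
S_\sigma=\frac{b_\sigma}\beta\big(1-C_2\beta(w_\sigma-1)^2\big)+|D_\sigma|\Big(\frac{\log w_\sigma}d-1\Big).
$$

Take $n_0$ so large that $C_2\beta T^2<1$. Then the coefficient of $\ell$ is positive. If $\rho_\sigma\ge T$, then $\log w_\sigma=2d$ and $S_\sigma\ge|D_\sigma|>0$. If $\rho_\sigma<T$, the isoperimetric inequality of $G$ gives
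$$
S_\sigma\ge|D_\sigma|\,\rho_\sigma^{-1/d}\Big[\varphi(\rho_\sigma^{1/d})-C_2\beta(\rho_\sigma-1)^2\Big],
$$
with $\varphi(x)=x\log x-x+1$ as before. The ratio $\varphi(\rho^{1/d})/(\rho-1)^2$ extends to a positive continuous function on $[0,T]$. After increasing $n_0$, we conclude that $S_\sigma\ge0$, with strict inequality unless $\rho_\sigma=1$. This proves that $|\partial U|\ge\beta|U|$.

Suppose that equality holds. By \eqref{eq:final}, $\ell=0$ and $|D_\sigma|=n$ on $\Omega$. In particular $|\Omega|\le q^n$, and $|L_y(\sigma)\cap\Omega|=q$ for $y\in D_\sigma$. Hence \eqref{eq:hanset} is an equality, and $|L_y(\sigma)\cap\Omega|=1$ for $y\notin D_\sigma$. Equality in \eqref{eq:hanset} makes each coordinate independent of the others under the uniform law on $\Omega$. So $|L_y(\sigma)\cap\Omega|$ does not depend on $\sigma\in\Omega$, and all the $D_\sigma$ equal one set $D$. Since $\ell=0$ and $|\Omega|\le q^n$, the set $U$ is standard over $D$, and $|\partial D|=\beta n$. The converse is clear.
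\end{proof}

\section{Examples}

We begin with a finite base, to compare with the log-Sobolev inequality. We then treat the base $\dZ^d$ with lamps of increasing size. Throughout, $\dZ^d$ carries its nearest-neighbour edges and $\dZ_2$ is a single edge.

\subsection{The cycle}
Let $p=2$, $G=\dZ_n$ and $H=\dZ_2$. For integers $1\le k<n$ we have $\Lambda_G(k)=2-2\cos\frac\pi{k+1}$. Fix $\theta\in(0,1)$, and consider the subsets of $H\wr G$ of density at most $2^{-\theta n}$. By Corollary \ref{cor:finite}, their smallest Dirichlet eigenvalue is
$$
\Lambda_{\dZ_2\wr\dZ_n}\big(n2^{(1-\theta)n}\big)\sim\frac{\pi^2}{(1-\theta)^2n^2}\qquad\text{as }n\to\infty .
$$
The log-Sobolev constant is of order $n^3$ \cite{abakumov}, and it bounds this eigenvalue from below by a multiple of $\theta/n^2$. That bound has the right order for fixed $\theta$, but it loses an unbounded factor as $\theta$ approaches $0$ or $1$.

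\subsection{Finite lamps over $\dZ^d$}
Let $D\subset\dZ^d$ be finite and non-empty, and let $D_i$ be its projection along the $i$-th axis. The Loomis--Whitney inequality \cite{lw} states that $\prod_i|D_i|\ge|D|^{d-1}$. It gives the classical bound
$$
|\partial D|\ge2\sum_i|D_i|\ge2d|D|^{1-1/d},
$$
with equality exactly for cubes. Let $|H|=q$. By Theorem \ref{th:exact}, for $p=1$, every $d\ge1$ and every integer $L\ge L_0(q,d)$,
$$
\Lambda_{H\wr\dZ^d}\big(L^dq^{L^d}\big)=\frac{2d}L .
$$
The only minimizing sets are the standard sets over cubes of side $L$.

Set $c_{1,d}=2d$, and let $c_{2,d}$ be the first Dirichlet eigenvalue of the Euclidean ball of volume $1$. Thus $c_{2,1}=\pi^2$ and $c_{2,2}=\pi j^2$, where $j$ is the first positive zero of the Bessel function $J_0$. For $p\in\{1,2\}$,
\begin{equation}\label{eq:lattice}
\Lambda_{\dZ^d}(n)\sim c_{p,d}\,n^{-p/d}.
\end{equation}
We recall the reason for $p=2$. The upper bound comes from sampling dilates of smooth functions. For the lower bound, take a near-minimizer $g\ge0$ of norm $1$. Let $\tilde g$ be its multilinear interpolation, and let $\bar g(x)=g(\lfloor x\rfloor)$. Then
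\begin{equation}\label{eq:interp}
\|\nabla\tilde g\|_2^2\le\cE_{\dZ^d}(g),\qquad\|\tilde g\|_1=\|g\|_1,\qquad\|\tilde g-\bar g\|_2^2\le C(d)\,\cE_{\dZ^d}(g).
\end{equation}
Lemma \ref{lem:cut} holds, with the same proof, for Lebesgue measure. Applied to $\tilde g$ and $R=\{\bar g\neq0\}$, it gives a function of norm $1-o(1)$ that vanishes outside a set of volume at most $(1+\eta)n$. The Euclidean Faber--Krahn inequality concludes.

Corollary \ref{cor:finite} now gives, for $p=2$,
\begin{equation}\label{eq:finite}
\Lambda_{H\wr\dZ^d}(v)\sim c_{2,d}\Big(\frac{\log q}{\log v}\Big)^{2/d}.
\end{equation}

\subsection{Lattice lamps}
For $p\in\{1,2\}$ and integers $d,d'\ge1$,
\begin{equation}\label{eq:ZZ}
\Lambda_{\dZ^{d'}\wr\dZ^d}(v)\sim c_{p,d}\Big(\frac{d'\log\log v}{d\log v}\Big)^{p/d}.
\end{equation}
In particular, the isoperimetric and spectral profiles of $\dZ\wr\dZ$ are asymptotic to $2\log\log v/\log v$ and to $\pi^2(\log\log v/\log v)^2$.

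To prove \eqref{eq:ZZ}, put $N=\log v$. In $\Lambda^\times(v)$, take all the $k_y$ equal to $k=N^{(1+\varepsilon)d'/d}$, and optimize $g$ subject to $|D|\le(1-\varepsilon)N/\log k$. The lamps contribute $O(N^{-(1+\varepsilon)p/d})$, which is negligible, and \eqref{eq:lattice} gives the upper bound.

Conversely, apply Theorem \ref{th:main} with $\lambda=(1+\varepsilon)\Lambda_{\dZ^{d'}\wr\dZ^d}(v)\le N^{-p/d+o(1)}$. By (iii) and \eqref{eq:lattice}, $k_y\ge N^{d'/d-o(1)}$. By (i), $|D|\le(1+\varepsilon+o(1))\,dN/(d'\log N)$. By (ii), $(1+\varepsilon)\lambda\ge\Lambda_{\dZ^d}(|D|)$, which is the lower bound.

\subsection{Iterated lamplighters}
Let $p=2$ and $H=\dZ_2\wr\dZ^2$. By \eqref{eq:finite}, Theorem \ref{th:nash} applies with $\gamma=s=1$ and $a=\pi j^2\log2$. Let $\mathsf C_d$ be the best constant in Nash's inequality on $\dR^d$,
$$
\|\phi\|_2^{2+4/d}\le\mathsf C_d\,\|\nabla\phi\|_2^2\,\|\phi\|_1^{4/d}.
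$$
It was computed by Carlen and Loss \cite{cl}; for instance $\mathsf C_1=27/(16\pi^2)$. Using \eqref{eq:interp} for the lower bound and sampled dilates for the upper bound, we get
$$
\cN_{\dZ^d}(t)\sim\min_{u>0}\big(\mathsf C_d^{-1}u^{-2/d}+tu\big)\qquad\text{as }t\to0,
$$
where $u$ stands for $\|\phi\|_1^2/\|\phi\|_2^2$. Therefore
$$
\Lambda_{(\dZ_2\wr\dZ^2)\wr\dZ^d}(v)\sim\frac{d+2}2\Big(\frac2{d\,\mathsf C_d}\Big)^{\frac d{d+2}}\Big(\frac{\pi j^2\log2}{\log v}\Big)^{\frac2{d+2}} .
$$

For $d=1$ this is $(2\pi t)^{2/3}$, with $t=a/\log v$. Suppose instead that the same lamp function is used at every site of $D$, as in \cite{scz}. Then the best possible quotient is asymptotic to $\min_{n>0}(\pi^2n^{-2}+tn)$, which is larger by the factor $(27/16)^{1/3}$. So the sizes $k_y$ in Theorem \ref{th:product} must be allowed to depend on $y$.

\begin{remark}
The spectral formulas over $\dZ^d$ also give asymptotically optimal Nash inequalities on the wreath products themselves. Let $p=2$, let $f\ge0$ be non-zero on a graph $X$, and put $u=\|f\|_1^2/\|f\|_2^2$. Apply the definition of $\Lambda_X$ to $(f-\tau)_+$ with $\tau=\varepsilon\|f\|_2^2/(2\|f\|_1)$, where $0<\varepsilon<1$. Since $f^2\le(f-\tau)_+^2+2\tau f$, this gives
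$$
\cE_X(f)\ge(1-\varepsilon)\,\Lambda_X(2u/\varepsilon)\,\|f\|_2^2 .
$$
In these examples $\Lambda_X$ is slowly varying, so $\cE_X(f)\ge(1-o(1))\Lambda_X(u)\|f\|_2^2$ as $u\to\infty$. The leading constant cannot be improved, because $u\le|\supp f|$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{abakumov} E.~Abakumov et al., \emph{The logarithmic Sobolev constant of the lamplighter}, J. Math. Anal. Appl. \textbf{399} (2013), 576--585; arXiv:1011.1764.

\bibitem{bcls} D.~Bakry, T.~Coulhon, M.~Ledoux and L.~Saloff-Coste, \emph{Sobolev inequalities in disguise}, Indiana Univ. Math. J. \textbf{44} (1995), 1033--1074.

\bibitem{bk} M.~Biskup and W.~K\"onig, \emph{Long-time tails in the parabolic Anderson model with bounded potential}, Ann. Probab. \textbf{29} (2001), 636--682.

\bibitem{cl} E.~A. Carlen and M.~Loss, \emph{Sharp constant in Nash's inequality}, Internat. Math. Res. Notices (1993), no.~7, 213--215.

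\bibitem{cd} C.~Correia and V.~Dumoncel, \emph{Isoperimetric profiles of lamplighter-like groups}, arXiv:2506.13235.

\bibitem{dv} M.~D. Donsker and S.~R.~S. Varadhan, \emph{On the number of distinct sites visited by a random walk}, Comm. Pure Appl. Math. \textbf{32} (1979), 721--747.

\bibitem{erschler} A.~Erschler, \emph{On isoperimetric profiles of finitely generated groups}, Geom. Dedicata \textbf{100} (2003), 157--171.

\bibitem{gromov} M.~Gromov, \emph{Entropy and isoperimetry for linear and non-linear group actions}, Groups Geom. Dyn. \textbf{2} (2008), 499--593.

\bibitem{han} T.~S. Han, \emph{Nonnegative entropy measures of multivariate symmetric correlations}, Information and Control \textbf{36} (1978), 133--156.

\bibitem{lw} L.~H. Loomis and H.~Whitney, \emph{An inequality related to the isoperimetric inequality}, Bull. Amer. Math. Soc. \textbf{55} (1949), 961--962.

\bibitem{scz} L.~Saloff-Coste and T.~Zheng, \emph{Random walks and isoperimetric profiles under moment conditions}, Ann. Probab. \textbf{44} (2016), 4133--4183; arXiv:1501.05929.

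\bibitem{sekanina} M.~Sekanina, \emph{On an ordering of the set of vertices of a connected graph}, Publ. Fac. Sci. Univ. Brno \textbf{412} (1960), 137--142.

\bibitem{stankov} B.~Stankov, \emph{Exact descriptions of F{\o}lner functions and sets on wreath products and Baumslag--Solitar groups}, arXiv:2111.09158.

\end{thebibliography}

\end{document}
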